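# A Short Proof of the Adjustment Criterion for Generalizing Experimental Findings

Claude

*Autonomous unpublished manuscript*

## Abstract

The results of an experiment are often carried to a new population by reweighting covariate-specific effects. Correa, Tian and Bareinboim (2019) characterized the covariate sets for which this is valid when the populations differ and the experimental sample is selected. In this paper, we give a short proof of their main theorem, for arbitrary sets of treatments, outcomes and covariates, including post-treatment covariates. Covariates are deleted one at a time without changing the adjustment formula. If this process gets stuck, the diagram contains one of three configurations, and each yields an explicit counterexample built from XOR and AND gates. The proof uses no earlier completeness theorem and no genericity argument.

## 1. Introduction

An experiment is seldom run on the population for which its conclusions are intended. The two populations may differ in some mechanisms (*transportability*), and the units that stay in the study may be unrepresentative (*selection bias*). A common remedy is to measure the effect of treatments $\mathbf X$ on outcomes $\mathbf Y$ within strata of covariates $\mathbf Z$, and to weight the strata as in the target population:

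$$P^*_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf y\mid \mathbf z,S{=}1)\,P^*(\mathbf z).\tag{1}$$

Here a star marks the target population, and $S=1$ marks inclusion in the sample. The main theorem of Correa et al. (2019, Thm. 3) says that (1) is valid exactly when $\mathbf Z$ satisfies a graphical condition, the *st-adjustment criterion*. Sufficiency is a short calculation. Necessity is harder, because errors in different strata can cancel. The following example shows how to keep them from doing so.

**Example 1.** *A drug $X$ changes a blood marker $A$, which affects a side effect $L$. A hidden trait $a$ affects $L$ and recovery $Y$. Another hidden trait $b$ affects $L$ and the decision to take the drug. The populations are identical and there is no selection. Let $a,b,e_1,e_2$ be independent bits, where $a$ and $b$ equal $1$ with probability $1/3$ and $e_1,e_2$ are fair. Put*

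$$Y=a,\qquad X=b,\qquad A=Xe_1,\qquad L=\big(g,\ g\cdot(a\oplus b)\big),\ \text{ where } g=Ae_2 .$$

*Under $do(X{=}1)$, the probability of $Y=1$ given $(A,L)$ is $1/3$ when $g=0$. When $g=1$, it is $1/2$ if $a\oplus b=1$ and $1/5$ otherwise. Without intervention, $g=1$ forces $b=1$, so the last two values average to $2/5$. Adjusting for $\{A,L\}$ therefore overestimates the true value $1/3$.*

This construction extends to the hardest case of the theorem. Our contributions are the following:

1. **Graphical Reduction.** We reduce every failure of the criterion to one of three configurations, by inspecting only the topologically last covariates.
2. **Explicit Counterexamples.** We refute (1) in each configuration by a direct calculation, which completes a self-contained proof of the theorem.

## 2. Preliminaries and Related Work

**Structural Causal Models.** We use the setting of Correa et al. (2019). The source and target domains are structural causal models (SCMs) $M$ and $M^*$ with a common acyclic diagram $\mathcal G$. Variables are discrete, their ranges are not prescribed, and an equation may ignore some of its arguments. We draw each bidirected edge as a parentless latent node with two children, which does not affect d-separation. The ancestors $An(\cdot)$ and descendants $De(\cdot)$ of a set are taken in $\mathcal G$ and include the set itself. The graph $\mathcal G_{\overline{\mathbf X}}$ is $\mathcal G$ without the edges into $\mathbf X$.

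The selection diagram $\mathcal D$ adds to $\mathcal G$ the childless binary indicator $S$ and parentless nodes $\mathbf T$. A pair $\langle M,M^*\rangle$ is *compatible* with $\mathcal D$ if the models differ only at children of $\mathbf T$. As usual, the pair is read as one SCM in which the value of $\mathbf T$ selects the domain (Pearl and Bareinboim, 2011).

The only results we import are two rules of do-calculus (Pearl, 1995), valid for disjoint sets in any SCM with diagram $\mathcal H$:

- **Rule 1.** If $(\mathbf Y\perp\!\!\!\perp\mathbf A\mid\mathbf W,\mathbf X)_{\mathcal H_{\overline{\mathbf X}}}$, then $P_{\mathbf x}(\mathbf y\mid\mathbf a,\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf w)$.
- **Rule 3.** If $(\mathbf A\perp\!\!\!\perp\mathbf X\mid\mathbf W)_{\mathcal H_{\overline{\mathbf X\setminus An(\mathbf W)}}}$, then $P_{\mathbf x}(\mathbf a\mid\mathbf w)=P(\mathbf a\mid\mathbf w)$.

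**Positivity.** Formula (1) is *defined* if $P^*(\mathbf z)>0$ implies $P_{\mathbf x}(\mathbf z,S{=}1)>0$. A pair is *positive* if its observational and interventional distributions have full support on the endogenous variables not intervened on.

If (1) is defined and fails in a compatible pair, then it fails in a positive one. To see this, let each endogenous variable, including $S$, be replaced independently with probability $\varepsilon$ by a draw from a fixed distribution of full support. Do so in the same way in both domains. As $\varepsilon\to0$, all distributions converge in total variation. The conditional probabilities in (1) are bounded and converge wherever $P^*(\mathbf z)>0$. Hence both sides of (1) converge to their original values, and they differ for small $\varepsilon$.

**Covariate Adjustment.** The only earlier proof of the theorem that we know is the original one. Its necessity part invokes the completeness of ordinary adjustment (Shpitser et al., 2010) and of adjustment under selection bias (Correa and Bareinboim, 2017; Correa et al., 2018). For post-treatment covariates, it infers that the formula fails because three conditional distributions can be made pairwise different. That step does not exclude cancellation, which can occur (Example 2). We replace all of these ingredients. Our sufficiency argument is the original one, run in reverse order.

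**Counterexamples from Walks.** Describing d-separation by walks is standard (see van der Zander et al., 2019). Binary models along an active path go back to Geiger and Pearl (1988), and parity models are used by Shpitser and Pearl (2006). The closest work in technique is that of Tikka (2027) on the napkin formula. It uses vector-valued variables to treat each visit of a walk as a separate node, and it has a counterexample in which a covariate switches a dependence on and off. We use both devices. Freni et al. (2026) study the front-door formula through removal rules analogous to those below, and deduce from completeness that the order of removal is immaterial. What we add is Lemma 2 and the coupling of several walks in case (C) of Lemma 3.

## 3. Generalizing through Removal of Covariates

Throughout, $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint sets of measured variables.

**Definition 1** (Removable Covariate). *Let $Z\in\mathbf Z\cap De(\mathbf X)$ and $\mathbf Z'=\mathbf Z\setminus\{Z\}$. The covariate $Z$ is removable from $\mathbf Z$ if*

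$$(Z\perp\!\!\!\perp\mathbf Y\mid\mathbf Z',\mathbf X)_{\mathcal G_{\overline{\mathbf X}}},\quad\text{or}\tag{2}$$

$$(Z\perp\!\!\!\perp\mathbf X\mid\mathbf Z')_{\mathcal G_{\overline{\mathbf X\setminus An(\mathbf Z')}}}.\tag{3}$$

**Definition 2** (st-adjustment Criterion (Correa et al., 2019)). *The set $\mathbf Z$ satisfies the criterion relative to $(\mathbf X,\mathbf Y)$ in $\mathcal D$ if*

- *(i) $\mathbf Z$ can be reduced to $\mathbf Z\setminus De(\mathbf X)$ by repeatedly deleting a covariate that is removable from the current set, and*
- *(ii) $(\mathbf Y\perp\!\!\!\perp\mathbf T,S\mid\mathbf Z,\mathbf X)_{\mathcal D_{\overline{\mathbf X}}}$.*

Condition (i) is their *e-adjustment* criterion (Def. 5). They ask for an order on $\mathbf Z$ that lists the non-descendants of $\mathbf X$ first, and in which each descendant satisfies (2) or (3) with its predecessors as $\mathbf Z'$. Read backwards, such an order is exactly a sequence of deletions as in (i).

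**Theorem 1** (st-adjustment (Correa et al., 2019, Thm. 3)). *Formula (1) holds, whenever it is defined, in every pair compatible with $\mathcal D$ if and only if $\mathbf Z$ satisfies the st-adjustment criterion relative to $(\mathbf X,\mathbf Y)$. If the criterion fails, then (1) fails in a positive pair with finite ranges.*

Their Thm. 2 is the case where $\mathbf T$ is empty and $S$ is isolated. The proofs are in the appendix. Both directions use the target-domain version of the formula,

$$\Phi_{\mathbf Z}=\sum_{\mathbf z}P^*_{\mathbf x}(\mathbf y\mid\mathbf z)P^*(\mathbf z).$$

**Lemma 1.** *If $Z$ is removable from $\mathbf Z$, then $\Phi_{\mathbf Z}=\Phi_{\mathbf Z\setminus\{Z\}}$ in every positive compatible pair.*

## 4. Refuting Adjustment when the Criterion Fails

A walk may repeat nodes and edges, so we speak of its *visits* to nodes. An inner visit is a *collider* if both adjacent edges of the walk point into it. We call a walk *open* if its inner visits avoid $\mathbf X\cup\mathbf T\cup\{S\}$, and an inner visit is a collider exactly when its node is in $\mathbf Z$.

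Let $\mathbf L$ be the set of members of $\mathbf Z\cap De(\mathbf X)$ that have no proper descendant in $\mathbf Z$. By acyclicity, $\mathbf L\neq\emptyset$ whenever $\mathbf Z$ contains a descendant of $\mathbf X$.

**Definition 3** (Obstruction). *An obstruction for $\mathbf Z$ is any of the following:*

- *(A) An open walk from $\mathbf Y$ to $\mathbf T\cup\{S\}$; or an open walk from $\mathbf Y$ to $\mathbf X$ that has a collider and whose last edge points out of $\mathbf X$.*
- *(B) A directed path from $\mathbf L$ to $\mathbf Y$ that avoids $\mathbf X$.*
- *(C) Provided $\mathbf L\ne\emptyset$, a family of open walks $w_L$, one for each $L\in\mathbf L$, where $w_L$ starts in $\mathbf Y$, has a collider at $L$, and ends with an edge into $\mathbf X\cap An(\mathbf Z)$.*

**Lemma 2.** *If $\mathbf Z$ contains a descendant of $\mathbf X$ but no removable covariate, then it has an obstruction that avoids $\mathbf T\cup\{S\}$.*

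**Lemma 3.** *If $\mathbf Z$ has an obstruction, then (1) fails in a positive compatible pair with finite ranges. If the obstruction avoids $\mathbf T\cup\{S\}$, we may take $M=M^*$ and let $S$ be an independent coin.*

In Example 1, $\mathbf L=\{L\}$ and the walk $Y\leftarrow a\to L\leftarrow b\to X$ is an obstruction of type (C).

The same lemmas justify the greedy test of Correa et al. (2019, Thm. 5).

**Corollary 1.** *If condition (i) holds, then every maximal sequence of deletions ends at $\mathbf Z\setminus De(\mathbf X)$.*

### 4.1. Singleton Treatments

Theorem 1 includes the case of a single treatment $X$. For that case, Correa et al. (2019, Def. 4, Thm. 1 and Lemma 1) also restate (i) as $(\mathbf Z_{\mathbf p}\perp\!\!\!\perp X\mid\mathbf Z\setminus\mathbf Z_{\mathbf p})$. Here $\mathbf Z_{\mathbf p}$ consists of the members of $\mathbf Z\cap De(X)$ that are d-connected to $\mathbf Y$ in $\mathcal G_{\overline X}$ given $X$ and $\mathbf Z\setminus De(X)$. This restatement is not equivalent to (i), and it is not necessary for (1).

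**Example 2.** *Take $X\to A\to B\to C$, $X\to C$ and $B\leftrightarrow Y$, with $\mathbf T$ empty, $S$ isolated and $\mathbf Z=\{A,B,C\}$. We can delete $C$ by (2), then $B$ by (3), then $A$ by (2), so (1) is valid. Yet $\mathbf Z_{\mathbf p}=\{B,C\}$, and the edge $X\to C$ violates the restated condition. Also, $P_x(b,c\mid y,a)$, $P_x(b,c\mid a)$ and $P(b,c\mid a)$ can be pairwise different here. These are the three distributions compared in the original necessity proof.*

## 5. Conclusions

We proved the st-adjustment theorem from two rules of do-calculus and three explicit models. The invariance of the formula under deletion gives sufficiency, and it also reduces necessity to sets from which nothing can be deleted. For such sets, the last covariates supply the walks that carry a counterexample. Since each visit has its own bit, the proof never has to examine how these walks intersect.

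## A. Appendix: Proofs in Sections 3 and 4

### A.1. Proof for Lemma 1

*Proof.* Write

$$\Phi_{\mathbf Z}=\sum_{\mathbf z'}P^*(\mathbf z')\sum_zP^*_{\mathbf x}(\mathbf y\mid z,\mathbf z')\,P^*(z\mid\mathbf z').$$

Under (2), Rule 1 gives $P^*_{\mathbf x}(\mathbf y\mid z,\mathbf z')=P^*_{\mathbf x}(\mathbf y\mid\mathbf z')$. Under (3), Rule 3 gives $P^*(z\mid\mathbf z')=P^*_{\mathbf x}(z\mid\mathbf z')$. In both cases the inner sum equals $P^*_{\mathbf x}(\mathbf y\mid\mathbf z')$. $\square$

### A.2. Proof for Lemma 2

We use the following standard observation.

**(W)** *A path that d-connects two nodes given $\mathbf W$ yields a walk between them on which an inner visit is a collider exactly when its node is in $\mathbf W$.* Indeed, at each collider outside $\mathbf W$, follow a directed path until it first meets $\mathbf W$, and return the same way. Note that a parentless node of $\mathbf W$ cannot be an inner node of such a walk.

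*Proof.* Fix $L\in\mathbf L$ and put $\mathbf Z'=\mathbf Z\setminus\{L\}$. Both (2) and (3) fail for $L$.

Apply (W) to the failure of (2), and start the walk at its last visit to $L$. This gives an open walk $\alpha$ from $L$ to $\mathbf Y$.

Apply (W) to the failure of (3), stop the walk at its first visit to $\mathbf X$, and then start it at its last visit to $L$. This gives an open walk $\beta$ from $L$ to some $X\in\mathbf X$. If the last edge of $\beta$ points into $X$, then $X\in An(\mathbf Z')$, because that edge is present in the graph of (3).

An open walk that begins with an edge out of $L$ is directed throughout, since its first collider would be a proper descendant of $L$ in $\mathbf Z$. The walk $\beta$ cannot begin this way, as $L$ would then be an ancestor of $X$ and hence of $\mathbf Z'$. If $\alpha$ begins this way, we have (B).

Otherwise both walks point into $L$. They join into an open walk $w_L$ from $\mathbf Y$ to $X$ with a collider at $L$. If its last edge points out of $X$, we have (A). If no $L\in\mathbf L$ gives (A) or (B), the walks $w_L$ form (C). $\square$

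### A.3. Proof for Lemma 3

*Proof.* By the positivity argument of Section 2, it suffices to give a pair with finite ranges in which (1) is defined and fails. That argument preserves $M=M^*$ and turns a constant $S$ into an independent coin.

Each visit of each walk that we use gets its own bit, and the value of a node is the tuple of its bits. Each bit will be a function of the node's own noise and of bits held by its parents. This defines an SCM with the given diagram, however the walks overlap. A node of $\mathcal G$ that is never visited holds the single bit $0$. Unless stated otherwise, $M=M^*$ and $S\equiv1$. The intervention $do(\mathbf x)$ sets every bit held in $\mathbf X$ to $1$. We use two components.

**Chain.** Take a walk from (A) or (C), with $n$ colliders. Call a visit a *seed* if no adjacent edge of the walk points into it. Seeds and colliders alternate, beginning and ending with a seed. Give the seeds independent bits $s_0,\dots,s_n$, where $a=s_0$ and $b=s_n$ equal $1$ with probability $1/3$ and the others are fair. (If $n=0$, then $a$ and $b$ are the same bit.) Give every other visit the XOR of the one or two bits that point into it along the walk.

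The first visit, which is in $\mathbf Y$, then holds $a$, and the last visit holds $b$. The bits held in $\mathbf Z$ are exactly the collider bits $c_i=s_{i-1}\oplus s_i$, and

$$\sigma:=c_1\oplus\dots\oplus c_n=a\oplus b.$$

**Relay.** Take a directed path that starts at a bit $r_0$ held in $\mathbf X$. Give its later nodes the bits $r_i=r_{i-1}e_i$, where the $e_i$ are fresh fair coins. Under $do(\mathbf x)$, these bits depend on the coins alone.

Any values $r_0\ge r_1\ge\cdots$ that occur without intervention can also occur, at the nodes outside $\mathbf X$, under $do(\mathbf x)$. Indeed, take $e_i=r_i$. By induction, the new bits are at least the old ones, with equality outside $\mathbf X$.

**Case (A).** Put a chain on the walk.

- If the walk ends in $\mathbf T$, its last visit is a seed. Fix $b=1$ in $M$ and $b=0$ in $M^*$, so that the models differ only at a child of $\mathbf T$.
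- If it ends at $S$, let $S$ be its last bit, so that $S=b$.
- If it ends in $\mathbf X$, its last visit is a seed and $n\ge1$. So $do(\mathbf x)$ sets $b=1$ and leaves $a$ unchanged.

In each case $b=1$ under $P_{\mathbf x}(\cdot\mid S{=}1)$, while $s_0,\dots,s_{n-1}$ can take all values. Hence so can $c_1,\dots,c_n$, and (1) is defined. Under this distribution, $a=1$ exactly when $\sigma=0$, and $\sigma$ is a function of $\mathbf Z$. The right side of (1) therefore gives the event $a=1$ the probability

$$P^*(\sigma=0)\ \ge\ P^*(a=b=0)\ \ge\ 4/9 .$$

But $P^*_{\mathbf x}(a=1)\le1/3$.

**Case (B).** The path starts at some $L\in De(\mathbf X)$. Extend it backwards to a directed path from $\mathbf X$, and put a relay on it with $r_0=0$. Then $P^*(\mathbf z)$ is concentrated on the all-zero value. This value is possible under $do(\mathbf x)$, so (1) is defined.

No treatment follows $L$ on the path, so under $do(\mathbf x)$ a zero at $L$ forces the last bit to be $0$. Thus the right side of (1) gives probability zero to the last bit being $1$. Under $do(\mathbf x)$, however, that event occurs whenever all coins equal $1$.

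**Case (C).** Put an independent chain on each $w_L$, with bits $a_L,b_L,\sigma_L$. The last node of $w_L$ is in $\mathbf X\cap An(\mathbf Z)$, so it has a directed path to some member of $\mathbf L$, not necessarily $L$. Put a relay on that path, starting from the last bit of the chain.

For $L\in\mathbf L$, let $g_L$ be the product of the final bits of all relays that end at $L$, with the empty product equal to $1$. Thus $g_L$ is a function of the value of $L$. In the chain on $w_L$, choose one collider at $L$ and replace its bit $c$ by $g_Lc$. No other bit reads this one.

Formula (1) is defined. Any value of $\mathbf Z$ that occurs without intervention also occurs under $do(\mathbf x)$, with the same seeds and with coins that reproduce the relays outside $\mathbf X$.

We test (1) on the following function of $\mathbf Y$:

$$F=\prod_{L\in\mathbf L}(3a_L-1).$$

The intervention changes only the last visit of each chain, which is not a seed. Hence $E_{\mathbf x}[F]=0$.

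Consider one chain. For fixed $a$ and $b$, the values of any $n-1$ of the $c_i$ correspond bijectively to those of $s_1,\dots,s_{n-1}$, by solving inwards from both ends. These $n-1$ bits are therefore jointly independent of $(a,b)$, and given them, the remaining $c_i$ is equivalent to $\sigma$. So $3a-1$ has conditional mean $0$ given $n-1$ of the collider bits. Given all $n$, it has conditional mean

$$\psi(\sigma)=E[3a-1\mid\sigma],\qquad \psi(1)=\tfrac12,\quad\psi(0)=-\tfrac25 .$$

Now condition on the relay coins under $do(\mathbf x)$. This fixes all relay bits and every $g_L$, and leaves the chains independent. The covariates reveal all collider bits of the chain on $w_L$ if $g_L=1$, and all but one if $g_L=0$. Hence

$$E_{\mathbf x}[F\mid\mathbf Z,\text{coins}]=\prod_{L\in\mathbf L}g_L\,\psi(\sigma_L).\tag{4}$$

The right side is a function of $\mathbf Z$, so it also equals $E_{\mathbf x}[F\mid\mathbf Z]$.

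Formula (1) averages (4) without intervention. There, each relay contributes to exactly one $g_L$, so $\prod_Lg_L=e\prod_Lb_L$, where $e$ is the product of all $N$ relay coins. By independence, the average is

$$2^{-N}\prod_{L\in\mathbf L}E\big[b_L\,\psi(a_L\oplus b_L)\big]=2^{-N}\Big(\tfrac29\cdot\tfrac12-\tfrac19\cdot\tfrac25\Big)^{|\mathbf L|}=2^{-N}\,15^{-|\mathbf L|}.$$

This differs from $E_{\mathbf x}[F]=0$, so (1) fails for some $\mathbf y$. $\square$

### A.4. Proof for Theorem 1

*Proof.* (if) By Section 2, we may assume the pair is positive. By (ii) and Rule 1, $P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)=P^*_{\mathbf x}(\mathbf y\mid\mathbf z)$, so the right side of (1) is $\Phi_{\mathbf Z}$. By (i) and Lemma 1, $\Phi_{\mathbf Z}=\Phi_{\mathbf W}$ for $\mathbf W=\mathbf Z\setminus De(\mathbf X)$. The intervention does not affect $\mathbf W$, so $P^*(\mathbf w)=P^*_{\mathbf x}(\mathbf w)$ and $\Phi_{\mathbf W}=P^*_{\mathbf x}(\mathbf y)$.

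(only if) Suppose (ii) fails. Apply (W) to get a walk from $\mathbf Y$, and stop it at its first visit to $\mathbf T\cup\{S\}$. This is an obstruction of type (A), and Lemma 3 applies.

Suppose (i) fails. Delete removable covariates, in any order, until none is left. The remaining set $\mathbf W$ contains a descendant of $\mathbf X$. Lemmas 2 and 3, applied to $\mathbf W$, give a positive pair with finite ranges in which $M=M^*$, $S$ is an independent coin, and (1) fails for $\mathbf W$. In this pair, the right side of (1) is $\Phi_{\mathbf W}$ for $\mathbf W$ and $\Phi_{\mathbf Z}$ for $\mathbf Z$. These are equal by Lemma 1, so (1) fails for $\mathbf Z$. $\square$

### A.5. Proof for Corollary 1

*Proof.* Condition (i) concerns only $\mathcal G$, so take $\mathbf T$ empty and $S$ isolated. Then (1) is valid by Theorem 1. If a maximal sequence of deletions left a descendant of $\mathbf X$, the last paragraph of A.4 would refute (1). $\square$
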